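# The Shortest Closed Form For Observed Structure in Dynamic Graphs with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ variables of a dynamic causal graph are unobserved, each edge-lag set of the observed graph can be written as one fixed expression in the lag sets of the full graph, using unions, sums, differences and repetition. For a directed edge, removing the variables one at a time gives an expression of length $4^n$. We show that the shortest expression, written without shared subexpressions, has length $n^{(1/2+o(1))\log_2 n}$, for both directed and bi-directed edges between distinct observed variables. The upper bound allows arbitrary lag sets, and the lower bound already holds for Markov order 1. The same proofs determine the leading constant in the Karchmer–Wigderson bound for directed connectivity.

## 1. Background and Terminology

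**1.1. Introduction.** Unmeasured variables change the delays at which measured time series appear to affect one another. Suppose that $A\to R\to B$, that $R$ also affects itself, and that $R$ is not measured. If $d_{XY}$ denotes the set of lags on the edge $X\to Y$, then the lags at which $A$ appears to be a direct cause of $B$ form the set

$$d_{AB}\cup\big(d_{AR}\oplus\langle d_{RR}\rangle\oplus d_{RB}\big).\tag{1.1}$$

Here $\oplus$ adds lags and $\langle\cdot\rangle$ repeats them. Davis, Kummerfeld, Danks and Plis [3] gave closed forms of this kind for the removal of one variable. For $n$ variables they offer an enumeration of paths, which has at least $n!$ terms, and repeated use of the one-variable rule. Substituting (1.1) into itself gives $4^n$ occurrences of lag sets, whatever the order of removal. In this paper we determine how far this can be improved: the optimal length is $n^{(1/2+o(1))\log n}$. All logarithms written $\log$ are to base 2.

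Rule (1.1) is the state elimination rule for finite automata. Ehrenfeucht and Zeiger [4] proved that exponential length is unavoidable when concatenation is not commutative, so our upper bound has to use the commutativity of $\oplus$. For acyclic automata the worst-case length is $n^{\Theta(\log n)}$ [8]. The closest lower bound is that of Karchmer and Wigderson [9], later extended to monotone switching networks [12]. They showed that monotone formulas for connectivity have length $n^{\Omega(\log n)}$, while Savitch's doubling [15] gives length $n^{\log n+O(1)}$. We know of no earlier determination of the constant in the exponent, either for lag sets or for connectivity.

A different task is to describe the marginal of one given graph. For Markov order 1, a directed lag set then has a description of polynomial size [2], and marginals on finite time windows can be computed by the method of [6]. Those descriptions depend on the graph. A closed form such as (1.1) is the same for every graph.

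**1.2. Assumptions.** We fix a finite set of variables $W=O\cup U$, where $O$ is observed, $U$ is unobserved, and $|U|=n$. A *compressed graph* assigns two sets to each ordered pair $X,Y\in W$. The set $d_{XY}$ contains the positive integers $m$ with $X^{t-m}\to Y^t$. The set $b_{XY}$ contains the integers $m$ with $X^{t-m}\leftrightarrow Y^t$, so that $b_{YX}=-b_{XY}$. These sets may be empty or infinite. The graph has *Markov order 1* if every $d_{XY}$ is $\emptyset$ or $\{1\}$ and every $b_{XY}$ is empty. Our results are purely graphical and need no assumption about distributions.

**1.3. Mathematical Notation.** For $S,T\subseteq\mathbb Z$, let

$$S\oplus T=\{s+t\mid s\in S,\ t\in T\},\qquad S\ominus T=\{s-t\mid s\in S,\ t\in T\},$$

and let $\langle S\rangle$ be the set of finite sums of elements of $S$, including $0$.

A *walk* from $x$ to $y$ is a sequence of nodes $x=v_0,v_1,\dots,v_m=y$ with $m\ge1$. Its edges are the pairs $v_{i-1}v_i$, and its *interior* is $v_1,\dots,v_{m-1}$. For an array $D=(D_{xy})$ of sets and a walk $w$, put

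$$D(w)=D_{v_0v_1}\oplus\dots\oplus D_{v_{m-1}v_m}.$$

A *rearrangement* of $w$ is a walk $w'$ with the same endpoints and the same multiset of edges. Since $\oplus$ is commutative, $D(w')=D(w)$.

Let $d^*_{xy}$ be the union of $d(w)$ over all walks from $x$ to $y$ with interior in $U$. For $A\in O$, put $e_{XA}=d^*_{XA}$ when $X\in U$, and put $e_{AA}=\{0\}$. The observed lag sets for $A,B\in O$ are

$$d^O_{AB}=d^*_{AB},\tag{1.2}$$

$$b^O_{AB}=\bigcup_{X\in U}(e_{XB}\ominus e_{XA})\ \cup\bigcup_{\substack{X\in U\cup\{A\}\\ Y\in U\cup\{B\}}}\big((e_{YB}\ominus e_{XA})\oplus b_{XY}\big).\tag{1.3}$$

These are the forward inference rules of [3, §2], written with walks and with treks grouped by their top node or edge.

**1.4. Formal Statement of The Closed Form Problem.** A *closed form* is an expression tree built from the variables $d_{XY}$ and $b_{XY}$, arbitrary constant subsets of $\mathbb Z$, the binary operations $\cup,\oplus,\ominus$, and the unary operation $\langle\cdot\rangle$. Its *length* is the number of occurrences of variables, and its *depth* is the height of the tree. The problem is to find the shortest closed form that evaluates to an observed lag set on every graph.

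**THEOREM 1.1.** *Let $A,B\in O$. The following hold for each of $d^O_{AB}$ and $b^O_{AB}$ as $n\to\infty$, with absolute implied constants.*

1. *There is a closed form that is correct on all compressed graphs over $W$ and has length at most $2^{\frac12\log^2n+O(\log^{5/3}n)}$ and depth at most $\frac12\log^2n+O(\log^{5/3}n)$.*
2. *If $A\ne B$, every closed form that is correct on all graphs of Markov order 1 over $W$ has length at least $2^{\frac12\log^2n-O(\log n\log\log n)}$. This holds even if its value is only required to be empty exactly when the lag set is empty.*

Length is at most $2^{\text{depth}}$, so for $A\ne B$ the optimal depth is $(\frac12+o(1))\log^2n$. Sequential removal has depth of order $n$. The depth bound also applies to programs that reuse intermediate results. The length bound does not, since with reuse sequential removal takes only $O(|W|^3)$ operations.

We prove part 1 in Sections 2 and 3, and part 2 in Section 4.

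## 2. Parallel Update Equations

We apply rule (1.1) at many nodes at once, and delete none of them. For $H\subseteq U$ and an array $D$, define

$$(P_HD)_{xy}=D_{xy}\cup\bigcup_{v\in H}\big(D_{xv}\oplus\langle D_{vv}\rangle\oplus D_{vy}\big).\tag{2.1}$$

Joining two walks with interior in $U$ at a node of $U$ gives another such walk. Hence $D\subseteq d^*$ entrywise implies $P_HD\subseteq d^*$, so the rule never produces a false lag. The following theorem bounds the number of rounds it needs to produce the true ones.

**THEOREM 2.1.** *There is an integer function $r(k)=\log k+O(\sqrt{\log k})$, defined for $k\ge2$, with the following property. If the interior of a walk $w$ from $x$ to $y$ has at most $k$ distinct nodes, all in $H$, then for every array $D$,*

$$D(w)\subseteq\big(P_H^{\,r(k)}D\big)_{xy}.$$

In particular, $d^*=P_U^{\,r(n)}d$. This number of rounds is asymptotically optimal, since a single path through all of $U$ needs at least $\log(n+1)$ rounds. It already gives an explicit closed form of length $(3n+1)^{r(n)}=n^{(1+o(1))\log n}$.

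The proof rearranges $w$ using its decomposition into cycles, a standard device for Parikh images (see [10]). The main work is to keep the coefficient of $\log k$ equal to 1.

**2.1. The Cost of a Walk.** A single edge has *rank* 0. A walk has rank at most $r+1$ if it has rank at most $r$, or if it can be cut, at one or more interior occurrences of a single node, into walks of rank at most $r$. Induction on $r$ shows that if $w$ runs from $x$ to $y$, has rank at most $r$, and has interior in $H$, then

$$D(w)\subseteq(P_H^{\,r}D)_{xy}.\tag{2.2}$$

The *cost* of a walk is $2^{\text{rank}}$.

**LEMMA 2.2.** *Let $v_0,\dots,v_m=v_0$ be a closed walk. At each position $0\le i<m$, insert any number of closed walks based at $v_i$, each of cost at most $c_i$, where $c_i\ge0$. The resulting walk has cost at most $4(m+\sum_i c_i)$.*

PROOF. Give position $i$ the weight $1+c_i$. For $i<j$, let $\omega$ be the total weight of the positions strictly between $i$ and $j$. We claim that the part of the walk from $i$ to $j$, including the insertions strictly between them, has cost at most $\max(1,2\omega)$.

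If $j=i+1$, this part is an edge. Otherwise choose a position $h$ strictly between $i$ and $j$ that leaves weight at most $\omega/2$ on each side. Cut at $h$, separating the two sides and all the walks inserted there. By induction every piece has cost at most $\max(1,\omega,c_h)=\omega$, which proves the claim.

Apply the claim with $i=0$ and $j=m$. Separating the insertions at position 0 costs at most one more factor of 2. $\square$

**2.2. Families of Cycles.** A *family* is a nonempty finite multiset of simple directed cycles, where self-loops count as cycles. It is *connected* if the union of its cycles is connected. A *tour* of a family is a closed walk with the same multiset of edges. By Euler's theorem, a connected family has a tour based at any of its nodes.

**LEMMA 2.3.** *Let a connected family cover $\kappa$ nodes and have cycles of length at most $\ell$. For any of its nodes $o$ and any set $S$ of its nodes, some connected subfamily covers $S\cup\{o\}$ and has total length at most $2\kappa+|S|\ell$.*

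PROOF. Begin with one cycle through $o$. While some $x\in S$ is uncovered, add a shortest sequence of cycles $C_1,\dots,C_p$ such that $x\in C_1$, consecutive cycles meet, and $C_p$ contains a covered node.

By minimality, $C_1,\dots,C_{p-1}$ contain no previously covered node, and nonconsecutive cycles are disjoint. The total length of $C_1,\dots,C_{p-1}$ is therefore at most twice the number of newly covered nodes. The same bound holds for the initial cycle. Each of the at most $|S|$ steps also adds a last cycle $C_p$, of length at most $\ell$. $\square$

**LEMMA 2.4.** *Let $\rho\ge2$ and $N\ge1$, and put $Q=2+2\rho(1+\ln N)$. Suppose a connected family covers $\kappa$ nodes and has at most $N$ distinct cycles, all of length less than $\rho^j$, where $j\ge0$ is an integer. Then it has a tour of cost at most $32^jQ\kappa$ based at any prescribed node $o$ of the family.*

PROOF. We use induction on $j$. The case $j=0$ is vacuous. For $j\ge1$, put $\ell=\rho^{j-1}$ and $\gamma=32^{j-1}Q$. Call a cycle *long* if its length is at least $\ell$, and *short* otherwise. If all cycles are short, the induction hypothesis applies. So assume that there is a long cycle, and hence that $\kappa\ge\ell$.

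In any set of long cycles, some node lies on at least a fraction $\ell/\kappa$ of them. Greedy selection therefore gives a set $S$ that meets every long cycle and has $|S|\le(\kappa/\ell)(1+\ln N)$. Thus

$$2\kappa+2|S|\rho\ell\le Q\kappa\le\gamma\kappa.\tag{2.3}$$

By Lemma 2.3, there is a connected subfamily $\mathcal B$ that covers $S\cup\{o\}$ and has total length at most $2\kappa+|S|\rho\ell$. Remove $\mathcal B$ from the multiset. We assemble the tour in three steps, treating different copies of a cycle separately.

1. The remaining short cycles form connected components on disjoint node sets, of sizes $\kappa_i$ with $\sum_i\kappa_i\le\kappa$. Since the whole family is connected, each component shares a node with $\mathcal B$ or with a remaining long cycle. Choose one of these as its *host*, and choose a shared node. By induction, the component has a tour of cost at most $\gamma\kappa_i$ based at that node.
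2. Base each remaining long cycle $C$ at one of its nodes in $S$, and insert the tours that it hosts. By Lemma 2.2, the result has cost at most $4(\rho\ell+\gamma\kappa_C)$, where $\kappa_C$ is the total size of the components hosted by $C$.
3. Take a tour of $\mathcal B$ based at $o$. Insert the tours hosted by $\mathcal B$ and the walks from step 2, each at the first visit to its base node.

The result is a tour of the whole family. In step 3, Lemma 2.2 charges each position only for its most costly insertion. The term $4\rho\ell$ is therefore charged at most once for each node of $S$, however many long cycles are based there. Each component has only one host, so the charges total at most $4|S|\rho\ell+4\gamma\kappa$. By (2.3), the cost of the tour is at most

$$4\big(2\kappa+5|S|\rho\ell+4\gamma\kappa\big)\le26\gamma\kappa\le32^jQ\kappa.\qquad\square$$

**2.3. Proof of Theorem 2.1.** Replace the first and last terms of $w$ by a new node $o$. This gives a closed walk on at most $k+1$ nodes, in which exactly one edge leaves $o$ and exactly one enters it. Decompose its edges by repeatedly choosing a simple cycle and removing as many copies of it as possible. Each choice exhausts an edge, so we obtain a connected family with at most $N=(k+1)^2$ distinct cycles. We call this a *cycle decomposition* of $w$.

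Apply Lemma 2.4 with $\rho=2^{\lceil\sqrt{\log k}\rceil}$ and $j=\lceil\log(k+2)/\log\rho\rceil$. It gives a tour based at $o$ whose rank is at most

$$r(k):=\lceil5j+\log Q+\log(k+1)\rceil=\log k+O(\sqrt{\log k}).$$

The node $o$ occurs only at the ends of this tour. Restoring $x$ and $y$ gives a rearrangement of $w$ with rank at most $r(k)$ and interior in $H$. The theorem now follows from (2.2). $\square$

## 3. The Sampled Forward Inference Algorithm

One round of (2.1) multiplies the length of a closed form by $3|H|+1$. We halve the exponent by using smaller sets $H$ in later rounds. The use of random nodes to intercept long paths is due to Ullman and Yannakakis [16]. Here one fixed collection of samples must serve infinitely many walks, and commutativity is needed again.

**3.1. Forward Inference on Directed Edges.** Assume $n\ge2$, and put

$$g=\lceil\log^{2/3}n\rceil,\quad R=2^g,\quad s=\lceil(\log n)/g\rceil,\quad J=3(n+1)^4,\quad k=\lceil R\ln(2Js)\rceil.$$

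A *schedule* is a chain $U=H_0\supseteq H_1\supseteq\dots\supseteq H_s=\emptyset$ with $|H_i|=\lceil n/R^i\rceil$ for $i<s$. Given a schedule, the algorithm is as follows:

1. Set $D^{(0)}=d$.
2. For $i=0,\dots,s-1$, set $D^{(i+1)}=P_{H_i}^{\,r(k)}D^{(i)}$.
3. Return $D^{(s)}$.

The output is always contained in $d^*$. To describe the lags that it finds, call a nonempty set $Z\subseteq U$ a *window* of a walk if it is the set of nodes in some consecutive part of the interior. A schedule *suits* a collection of sets if, for each $Z$ in the collection and each $i<s$,

$$Z\cap H_{i+1}=\emptyset\quad\Longrightarrow\quad|Z\cap H_i|\le k.\tag{3.1}$$

**LEMMA 3.1.** *Let $w$ be a walk from $x$ to $y$ with interior in $U$. If the schedule suits the windows of $w$, then $d(w)\subseteq D^{(s)}_{xy}$.*

PROOF. Obtain $w_i$ from $w$ by deleting the interior terms outside $H_i$. Then $w_0=w$, and $w_s$ is the single edge $xy$. Each edge of $w_{i+1}$ replaces a piece of $w_i$. The interior nodes of this piece form a set $Z\cap H_i$, where $Z$ is empty or is a window of $w$ that avoids $H_{i+1}$. By (3.1) there are at most $k$ of them. Applying Theorem 2.1 to every piece gives $D^{(i)}(w_i)\subseteq D^{(i+1)}(w_{i+1})$. These inclusions, for $i=0,\dots,s-1$, prove the lemma. $\square$

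A walk can have exponentially many windows, but a suitable rearrangement has few.

**LEMMA 3.2.** *Every walk with interior in $U$ has a rearrangement with interior in $U$ and at most $J$ windows.*

PROOF. Take a cycle decomposition as in Section 2.3. Form a tour based at $o$ from one copy of each distinct cycle. Its length is at most $(n+1)^3$. For each cycle, insert all its remaining copies consecutively, as one block, at a position of this tour that lies on the cycle. Restoring the endpoints gives a rearrangement.

As a word of nodes, a block has the form $c^m$. If $m\ge3$, every window of an interior word $\alpha c^m\beta$ is also a window of $\alpha c^2\beta$. Indeed, a consecutive part that meets at most two copies of $c$ occurs in $\alpha c^2\beta$. A part that meets at least three copies contains all of $c$, so it has the same nodes as $\alpha'c^2\beta'$ for some suffix $\alpha'$ of $\alpha$ and some prefix $\beta'$ of $\beta$.

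To bound the number of windows, we may therefore shorten every block to at most two copies. The walk then has length at most $3(n+1)^3$. The windows starting at a given position form a chain of at most $n$ sets, so there are at most $J$ in all. $\square$

**LEMMA 3.3.** *There is a list of $nJ+1$ schedules such that every collection of at most $J$ nonempty subsets of $U$ is suited by a schedule on the list.*

PROOF. Choose each $H_{i+1}$ uniformly among the subsets of $H_i$ of the prescribed size. Condition (3.1) always holds for $i=s-1$, because $|H_{s-1}|\le R\le k$. For $i<s-1$ we have $|H_{i+1}|\ge|H_i|/R$. Hence, for a fixed $Z$, condition (3.1) fails with probability at most $(1-1/R)^k\le1/(2Js)$.

A fixed collection is therefore suited with probability at least $1/2$. There are at most $2^{nJ}$ collections. By a union bound, $nJ+1$ independent schedules have the required property with probability at least $1/2$. $\square$

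By the three lemmas, the union of the outputs for these schedules equals $d^*$ on every compressed graph. Writing out the algorithm gives a closed form for each $d^*_{xy}$.

Since $|H_i|\le2n/R^i$, a round at stage $i$ adds at most $\log n-ig+O(1)$ both to the depth and to the logarithm of the length. The final union adds $O(\log n)$ to each. Also, $\log k=g+O(\log\log n)$, so $r(k)=g+O(\sqrt g)$. Both quantities are therefore at most

$$
\begin{aligned}
O(\log n)+r(k)\sum_{i<s}\big(\log n-ig+O(1)\big)
&\le\big(g+O(\sqrt g)\big)\Big(\frac{\log^2n}{2g}+O(\log n)\Big)\\
&=\tfrac12\log^2n+O(\log^{5/3}n).
\end{aligned}
$$

By (1.2), this proves Theorem 1.1(1) for directed edges.

**3.2. Forward Inference on Bi-Directed Edges.** The construction above places no restriction on the endpoints $x$ and $y$, so it supplies closed forms for all the sets $e_{XA}$ and $e_{YB}$. Substitute them into (1.3). This multiplies the length by $O(n^2)$ and adds $O(\log n)$ to the depth, which completes the proof of Theorem 1.1(1).

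## 4. Optimality of the Closed Form

A *monotone formula* is built from Boolean variables by binary $\wedge$ and $\vee$. Its length $|F|$ is the number of occurrences of variables. We will derive Theorem 1.1(2) from the following statement.

**THEOREM 4.1.** *Let $A\ne B$ be nodes outside $U$. Suppose a monotone formula $F$, with one variable for each directed edge, decides whether there is a path from $A$ to $B$ with interior in $U$. Then $|F|\ge2^{\frac12\log^2n-O(\log n\log\log n)}$.*

The proof plays paths against cuts, as in [9], and borrows three tools from the lifting theorems that began with [13]. These are the restoration of density [7], the advance removal of small sets of inputs [5], and the use of spread sets to realize every local pattern [11]. To obtain the constant $\frac12$, we allow every node to occur at every position of a path, and weight the positions according to the length of the interval still in dispute.

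**4.1. Routes and Colorings.** Put

$$q=\lceil\log^2n\rceil,\qquad M=\lceil q\log(4n+2)\rceil+2,\qquad K=6Mq,\qquad\Delta=\Big\lfloor\frac n{16K}\Big\rfloor.$$

Then $\log\Delta=\log n-O(\log\log n)$. We take $n$ large enough that $\Delta\ge2$. For $1\le\delta\le\Delta$, define

$$\Psi(\delta)=2^{(\log\delta)(\log\Delta)-\frac12\log^2\delta}.$$

This function increases from $\Psi(1)=1$ to $\Psi(\Delta)=2^{\frac12\log^2\Delta}\le2^q$. It suffices to prove that $|F|\ge\Psi(\Delta)/2$. Until the end of Section 4.2, we assume the contrary.

A *route* is a path $A=p_0,p_1,\dots,p_\Delta=B$ with distinct interior nodes in $U$. We identify it with the graph consisting of its edges, so $F$ accepts every route.

A *coloring* is a map $y:U\to\{0,1\}$, extended by $y(A)=1$ and $y(B)=0$. We identify it with the graph containing all edges except those from color 1 to color 0, so $F$ rejects every coloring. A *term* is an assignment of colors to at most $q$ nodes of $U$.

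The first lemma is a weak form of the robust sunflower lemmas of [14, 1]. We include a proof.

**LEMMA 4.2.** *Let $z$ be a random term with domain $S$, and suppose that $\Pr[T\subseteq S]\le(3Mq)^{-|T|}$ for every $T\subseteq U$. Then at most $2^{n-M}$ colorings extend no term in the support of $z$.*

PROOF. Choose a coloring $y$ and a map $c:U\to\{1,\dots,M\}$ uniformly and independently. For each $i\le M$, put

$$G_i(c,y)=\mathbb E_z\big[(2M)^{|S|}\,\mathbf 1\{c=i\text{ on }S,\text{ and }y\text{ extends }z\}\big].$$

Then $\mathbb EG_i=1$. If $S'$ is an independent copy of $S$, then

$$\mathbb EG_i^2\le\mathbb E(2M)^{|S\cap S'|}\le\mathbb E_S\sum_{T\subseteq S}(2M)^{|T|}\Pr[T\subseteq S']\le\Big(1+\frac2{3q}\Big)^q<2.$$

By Cauchy–Schwarz, $\Pr[G_i=0]\le1/2$. We can therefore fix $c$ so that the average over $i$ of $\Pr_y[G_i=0]$ is at most $1/2$.

For this $c$, the events $G_i=0$ depend on disjoint sets of coordinates of $y$, so they are independent. By the inequality of arithmetic and geometric means, all of them occur with probability at most $2^{-M}$. They all occur whenever $y$ extends no term in the support. $\square$

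**LEMMA 4.3.** *There is a nonempty set $\Omega$ of colorings such that, for every subformula $f$ of $F$ and every term $z$, the set*

$$Y(f,z)=\{y\in\Omega\mid y\text{ extends }z\text{ and }f\text{ rejects }y\}$$

*is either empty or has more than $2^{n-M}$ elements.*

PROOF. Start with all colorings. Whenever some $Y(f,z)$ violates the condition, delete its elements from $\Omega$. Each pair $(f,z)$ causes at most one deletion. There are at most $2|F|\le2^q$ subformulas and at most $(2n+1)^q$ terms. Hence at most $(4n+2)^q2^{n-M}\le2^{n-2}$ colorings are deleted. $\square$

Fix this set $\Omega$. A *state* $\sigma$ consists of:

- a placement of distinct nodes of $U$ at a set $I\subseteq\{1,\dots,\Delta-1\}$ of at most $q$ positions;
- two consecutive elements $a<b$ of $I\cup\{0,\Delta\}$.

Write $|\sigma|=|I|$ and $\delta_\sigma=b-a$. Let $z_\sigma$ be the term that gives color 1 to the nodes placed at positions at most $a$, and color 0 to those placed at positions at least $b$.

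A route *follows* $\sigma$ if it has the placed nodes at their positions. For a set $\mathcal R$ of such routes, let $\mu_\sigma(\mathcal R)$ be its size divided by the number of all routes that follow $\sigma$. We call $\mathcal R$ *spread* if, for each set $T\subseteq U$ of unplaced nodes, at most $K^{-|T|}|\mathcal R|$ of its routes visit all of $T$.

Finally, a route that follows $\sigma$ is *flexible* for $(f,\sigma)$ if $Y(f,z)\ne\emptyset$ for every term $z$ that extends $z_\sigma$ and colors only nodes on the route. This includes the term $z=z_\sigma$.

**LEMMA 4.4.** *If $\mathcal R$ is a spread set of routes following $\sigma$, and $Y(f,z_\sigma)\ne\emptyset$, then at least half of the routes in $\mathcal R$ are flexible for $(f,\sigma)$.*

PROOF. Suppose not. For each inflexible route $p\in\mathcal R$, choose a term that witnesses its inflexibility, and let $z_p$ be the restriction of that term to the unplaced nodes. No member of $Y(f,z_\sigma)$ extends any $z_p$.

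Choose $p$ uniformly among the inflexible routes. The domain of $z_p$ contains a given nonempty set $T$ with probability at most $2K^{-|T|}\le(3Mq)^{-|T|}$. Lemma 4.2 now gives $|Y(f,z_\sigma)|\le2^{n-M}$, contrary to Lemma 4.3. $\square$

**4.2. Proof of Theorem 4.1.** Let $f$ be a subformula, $\sigma$ a state, and $\mathcal R$ a set of routes following $\sigma$. Call the triple $(f,\sigma,\mathcal R)$ *hard* if every route in $\mathcal R$ is accepted by $f$ and is flexible for $(f,\sigma)$, and

$$\mu_\sigma(\mathcal R)\,\Psi(\delta_\sigma)>2^{|\sigma|}\,|f|.\tag{4.1}$$

A hard triple exists. Let $\sigma$ be the state with no placed nodes, so that $\delta_\sigma=\Delta$. The set of all routes is spread, since a fraction at most $(\Delta/n)^{|T|}$ of them visit all of $T$. Also $Y(F,z_\sigma)=\Omega\ne\emptyset$. By Lemma 4.4, at least half of all routes are flexible for $(F,\sigma)$. They satisfy (4.1) because $|F|<\Psi(\Delta)/2$.

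Choose a hard triple with $|f|$ as small as possible and, subject to that, with $|\sigma|$ as large as possible. By (4.1) the set $\mathcal R$ is nonempty, so $Y(f,z_\sigma)\ne\emptyset$.

**LEMMA 4.5.** *For this triple, $\mathcal R$ is spread.*

PROOF. Suppose that more than $K^{-j}|\mathcal R|$ routes of $\mathcal R$ visit all of a set $T$ of $j\ge1$ unplaced nodes. Write $\delta=\delta_\sigma$. Give weight $1/(2\delta)$ to each position strictly between $a$ and $b$, and weight $1/(2\Delta)$ to every other interior position. These weights sum to at most 1.

Give each placement of $T$ the product of the weights of its positions. These products also sum to at most 1. Hence some placement of $T$ is shared by a set $\mathcal R'\subseteq\mathcal R$ with

$$|\mathcal R'|\ge K^{-j}(2\delta)^{-h}(2\Delta)^{-(j-h)}\,|\mathcal R|,$$

where $h$ is the number of nodes of $T$ placed strictly between $a$ and $b$.

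Placing one more node divides the number of all compatible routes by at least $n-\Delta\ge n/2$. The proportion $\mu'$ that $\mathcal R'$ forms among all routes with the enlarged placement therefore satisfies

$$\mu'\ge\mu_\sigma(\mathcal R)\Big(\frac n{4K\Delta}\Big)^j\Big(\frac\Delta\delta\Big)^h\ge\mu_\sigma(\mathcal R)\,4^j\Big(\frac\Delta\delta\Big)^h.\tag{4.2}$$

The new positions divide $[a,b]$ into $h+1$ intervals. Choose a longest one, and write its length as $\delta'=2^{-u}\delta$. Then $1\le2^u\le h+1$. It follows that $u\le h$ and $u^2/2\le2^u-1\le j$. Consequently

$$\frac{\Psi(\delta)}{\Psi(\delta')}=\Big(\frac\Delta\delta\Big)^u2^{u^2/2}\le\Big(\frac\Delta\delta\Big)^h2^j.\tag{4.3}$$

Combining (4.1), (4.2) and (4.3) gives

$$\mu'\,\Psi(\delta')>2^{|\sigma|+j}\,|f|.$$

The left side is at most $2^q$, so $|\sigma|+j\le q$. The enlarged placement and the chosen interval therefore form a state $\sigma'$. Since the new interval lies inside the old one, $z_{\sigma'}$ extends $z_\sigma$, and every route in $\mathcal R'$ remains flexible. Thus $(f,\sigma',\mathcal R')$ is hard, contrary to the maximality of $|\sigma|$. $\square$

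We now obtain a contradiction for each possible form of $f$.

1. **$f=f_0\vee f_1$.** Let $\mathcal R_i$ consist of the routes in $\mathcal R$ that $f_i$ accepts. They are flexible for $(f_i,\sigma)$, because $Y(f_i,z)\supseteq Y(f,z)$. Since $\mathcal R=\mathcal R_0\cup\mathcal R_1$ and $|f|=|f_0|+|f_1|$, one of the triples $(f_i,\sigma,\mathcal R_i)$ satisfies (4.1). This contradicts the minimality of $|f|$.

2. **$f=f_0\wedge f_1$, and some $Y(f_i,z_\sigma)$ is empty.** Say $i=1$. Then $Y(f_0,z)=Y(f,z)$ for every term $z$ extending $z_\sigma$. Also, $f_0$ accepts every route in $\mathcal R$. So $(f_0,\sigma,\mathcal R)$ is hard, again contrary to minimality.

3. **$f=f_0\wedge f_1$, and both sets $Y(f_i,z_\sigma)$ are nonempty.** Say $|f_0|\le|f|/2$. By Lemmas 4.5 and 4.4, the routes of $\mathcal R$ that are flexible for $(f_0,\sigma)$ form a set $\mathcal R_0$ with $|\mathcal R_0|\ge|\mathcal R|/2$. All of them are accepted by $f_0$. So $(f_0,\sigma,\mathcal R_0)$ is hard, contrary to minimality.

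4. **$f$ is the variable of an edge $v\to v'$.** Every route in $\mathcal R$ uses this edge. Since $\mathcal R$ is spread and $K>1$, each of $v,v'$ is a placed node or one of $A,B$. Their positions are consecutive. A member of $Y(f,z_\sigma)$ gives color 1 to $v$ and color 0 to $v'$, so these positions are $a$ and $b$. Thus $\delta_\sigma=1$, and the left side of (4.1) is at most 1. This contradicts (4.1).

Therefore $|F|\ge\Psi(\Delta)/2$, which proves Theorem 4.1. $\square$

**4.3. Proof for Directed Edges.** A union is nonempty exactly when one of its arguments is. A sum or difference is nonempty exactly when both arguments are. The set $\langle S\rangle$ is always nonempty.

Given a closed form, replace $\cup$ by $\vee$, replace $\oplus$ and $\ominus$ by $\wedge$, and replace each subexpression $\langle S\rangle$ by true. Replace each constant by the truth value of its nonemptiness, each $b_{XY}$ by false, and each $d_{XY}$ by the Boolean variable of the edge $X\to Y$. After constants are simplified away, we have either a constant or a monotone formula of no greater length or depth. On graphs of Markov order 1, it decides whether the value of the closed form is nonempty.

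The set $d^O_{AB}$ is nonempty exactly when there is a path from $A$ to $B$ with interior in $U$. Theorem 4.1 thus proves Theorem 1.1(2) for directed edges.

**4.4. Proof for Bi-Directed Edges.** Fix $X\in U$. Consider the graphs of Markov order 1 in which no edge enters $X$, and $X\to A$ is the only edge entering $A$. By (1.3), the set $b^O_{AB}$ is nonempty exactly when there is a path from $X$ to $B$ with interior in $U\setminus\{X\}$.

Apply the translation of Section 4.3 and fix the variables just specified. The result is a monotone formula for connectivity with $n-1$ intermediate nodes. Replacing $n$ by $n-1$ in Theorem 4.1 affects only the error term. This completes the proof of Theorem 1.1. $\square$

Applying the same translation to the closed form of Section 3.1 shows that the constant in Theorem 4.1 is also sharp.

**COROLLARY 4.6.** *Directed $s$–$t$ connectivity on $n$ nodes has monotone formula length $n^{(1/2+o(1))\log n}$. Its monotone circuit depth, with gates of fan-in two, is $(\frac12+o(1))\log^2n$.*
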